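# Cycle Entropy and the Modularity of Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reichardt and Bornholdt estimated the modularity of sparse random graphs by recursive bipartitioning. We find the true asymptotics in two limits in which the ground state has many communities. In both, the number of nodes tends to infinity first. For an Erdős–Rényi graph of fixed mean degree $c>1$, with $M$ edges and cycle rank $\beta$, the maximum modularity at resolution $\gamma\to\infty$ is $1-\beta/M+(1+o(1))S/(M\ln\gamma)$, where $S$ is the logarithm of the number of cycles in the graph. For random cubic graphs the value is $2/3+(1+o(1))/(3\log_2\gamma)$, and to this order no large cubic graph is less modular. For the ordinary modularity $Q$ at mean degree $1+\varepsilon$ with $\varepsilon\to0$, we obtain $1-Q=\frac43\varepsilon^3[1-(1+o(1))/\log_2(1/\varepsilon)]$. The effective number of communities in the giant component is then $1/\varepsilon$ up to a polylogarithmic factor.

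## I. Introduction

A clustering method returns groups whether or not the data contain any. Its output can therefore be judged only against what it achieves on noise. For networks, the usual quality function is the modularity of Newman and Girvan [1], which Guimerà *et al.* found to be large even on random graphs [2]. Reichardt and Bornholdt [3] wrote it as the energy of a Potts model with a resolution parameter $\gamma$ and gave two estimates for the ground state of a random graph. The first concerns dense graphs, and its order of magnitude has since been proved [4, 5]. The second concerns sparse graphs, which split into many communities. It applies the bisection formula of Fu and Anderson [6] recursively, and so estimates the cut into many equal parts, the modularity and the number of communities.

Rigorous work on the sparse case starts from the partition obtained by cutting a spanning forest into small pieces [7]. Small subgraphs of a random graph are nearly trees, so this is optimal to leading order when all parts must be small. Janson and Thomason used the same fact for node removal [8]. Lichev and Mitsche showed that the forest value of the modularity is exceeded by some positive amount in supercritical random graphs of bounded degree, and placed the modularity of random cubic graphs between $0.667026$ and $0.789998$ [9]. McDiarmid and Skerman asked whether random cubic graphs are the least modular cubic graphs [4]. At mean degree $1+\varepsilon$, they bounded $1-Q$ between the orders $\varepsilon^3/\ln(1/\varepsilon)$ and $\varepsilon^2$. The forest partition improves the upper bound to $(\frac43+o(1))\varepsilon^3$.

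These results leave open how much can be gained over the forest. We show that, at any fixed mean degree above one and for large $\gamma$, the gain is determined by the entropy of the cycles of the graph. This entropy was studied for its own sake by Marinari and Semerjian [10].

We first reduce the ground state problem to that of keeping many cycles inside small groups. We then show that the cycle entropy is stable under small changes of the graph, and use this to prove matching upper and lower bounds. Next we treat graphs of degree three, where the constant is explicit and the construction works for every large graph. Finally we apply this to the ordinary modularity just above the percolation threshold, and compare with the recursive estimate.

## II. The Hamiltonian and Properties of its Ground State

Let $G$ have $N$ nodes, $M$ edges and degrees $k_i$. For a partition into communities, let $m_{ss}$ be the number of edges inside community $s$ and $K_s$ the sum of its degrees. The Hamiltonian of [3] is $\mathcal H=-\sum_sm_{ss}+\frac{\gamma}{4M}\sum_sK_s^2$. The maximum modularity $Q_\gamma=-\min\mathcal H/M$ thus satisfies

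$$M(1-Q_\gamma)=\min\Big[\text{number of cut edges}+\frac{\gamma}{4M}\sum_sK_s^2\Big].\tag{1}$$

We call the last term the *penalty*. We use the following quantities.

- The *cycle rank* $\beta(G)$ is $M-N$ plus the number of components.
- The *cycle entropy* $S(G)$ is the natural logarithm of the number of simple cycles of all lengths, with the empty cycle included.
- $X_q$ is the least number of edges whose removal leaves components of at most $N/q$ nodes.
- For integer $q$, $C_q$ is the minimum cut into $q$ parts whose sizes differ by at most one.

"Whp" means with probability tending to one as $N\to\infty$, with all other parameters fixed.

**Theorem 1.** *Let $G=G(N,c/N)$ with $c>1$ fixed. For every $\zeta>0$ there is $q_0$ such that, for every fixed integer $q\ge q_0$ and every fixed $\gamma\ge q_0$, whp*

$$\Big|C_q-\beta+\frac{S}{\ln q}\Big|\le\frac{\zeta N}{\ln q},\qquad \Big|M(1-Q_\gamma)-\beta+\frac{S}{\ln\gamma}\Big|\le\frac{\zeta N}{\ln\gamma}.$$

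*Moreover, $S\ge a(c)N$ whp for a constant $a(c)>0$.*

**Theorem 2.** *For fixed large $q$ and $N\ge N_0(q)$, every multigraph on $N$ nodes with maximum degree at most three satisfies*

$$X_q\le\frac N2\Big[1-\frac1{\log_2q}+O\Big(\frac{\ln\ln q}{\ln^2q}\Big)\Big].$$

*For fixed large $\gamma$, every sufficiently large cubic graph satisfies*

$$Q_\gamma\ge\frac23+\frac1{3\log_2\gamma}-O\Big(\frac{\ln\ln\gamma}{\ln^2\gamma}\Big).$$

*A uniformly random cubic graph whp attains both bounds up to errors of the stated order. The implied constants are absolute.*

A ground state may contain many tiny communities of no importance. We therefore use the effective number $q_{\rm eff}=(\sum K_s)^2/\sum K_s^2$, with both sums taken over the communities that meet the giant component.

**Theorem 3.** *Let $G=G(N,(1+\varepsilon)/N)$ with $\varepsilon>0$ fixed and sufficiently small, and put $L=\ln(1/\varepsilon)$. Whp*

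$$1-Q_1=\frac43\varepsilon^3\Big[1-\frac{\ln2}{L}+O\Big(\frac{\ln L}{L^2}\Big)\Big],$$

*and every ground state at $\gamma=1$ satisfies*

$$\frac{L^2}{A\,\varepsilon\ln L}\le q_{\rm eff}\le\frac{L^A}{\varepsilon}.$$

*The constant $A$ and the implied constant are absolute.*

We use two standard properties, which hold whp for $G(N,c/N)$ and for random cubic graphs [11].

- **(P1)** $\sum_ik_i^2\le\kappa N$ for a constant $\kappa$.
- **(P2)** For each fixed $r$, only $o(N)$ nodes lie on cycles of length at most $r$.

By (P1) and Cauchy–Schwarz, a set of $xN$ nodes has degree sum at most $\sqrt{\kappa x}\,N$. Together with (P2), this shows that the ball of any fixed radius is a tree around all but $o(N)$ nodes. By (P2), any family of node-disjoint cycles has $o(N)$ members.

We write $\omega(x)$ for any function, depending only on $c$, that tends to zero with $x$. For instance, there are at most $e^{\omega(x)N}$ sets of at most $xN$ nodes or edges.

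Let $G^\theta$ arise from $G(N,c/N)$ by deleting each edge independently with probability $\theta$. We may realize $G$ as $G^\theta\cup R$, where $R$ is an independent random graph with edge probability between $\theta c/N$ and $2\theta c/N$.

A *chain* of the 2-core is a maximal path whose interior nodes have degree two, or a component that is a cycle. The two ends of such a path may coincide. The *kernel* is obtained by dropping the cycle components and replacing every other chain by one edge.

## III. Equivalence with Keeping Cycles in Small Groups

Let $B_q$ be the largest cycle rank of a subgraph whose components have at most $N/q$ nodes.

**Lemma 1.**

1. *$X_q\ge\beta-B_q$.*
2. *Let $G$ have maximum degree at most $\Delta$, and let the components of $F\subseteq G$ have at most $s$ nodes, $s\ge1$. For any $t\ge1$, removing at most $\beta(G)-\beta(F)+N/t$ edges leaves components of at most $s(1+\Delta t)$ nodes.*
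3. *Assume (P1) and $M\ge N/2$. For large $\gamma$, $L=\ln\gamma$ and large $N$,*
$$X_{\gamma/L^3}-2M/L^2\le M(1-Q_\gamma)\le X_{\gamma L^2}+\kappa N/L^2 .$$

*Proof.* The first statement holds because removing an edge lowers the cycle rank by at most one.

For the second, contract the components of $F$ and choose a rooted spanning forest of the result. Remove the $\beta(G)-\beta(F)$ edges that lie neither in $F$ nor in this forest. Now repeatedly detach a minimal rooted subtree containing at least $t$ original nodes. This happens at most $N/t$ times. The top of such a subtree represents at most $s$ nodes and has at most $\Delta s$ children, each carrying fewer than $t$ nodes. The remaining trees have fewer than $t$ nodes.

For the third, parts of at most $N/q$ nodes have $\sum K_s^2\le(N/q)\kappa N$ by Cauchy–Schwarz. Taking $q=\gamma L^2$ gives the upper bound. In particular, a ground state has penalty at most $2M$. Its communities with $K_s>2ML^2/\gamma$ therefore contain at most $2M/L^2$ edges in total. Removing these edges and the cut edges leaves components of at most $ML^2/\gamma+1\le NL^3/\gamma$ nodes. ∎

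Put $L=\ln q$. Under (P1), only $O(N/L^2)$ edges meet nodes of degree above $L^2$. Removing them and taking $\Delta=t=L^2$ gives

$$\beta-B_q\le X_q\le\beta-B_{2qL^4}+O(N/L^2).\tag{2}$$

It remains to determine $B_q$. In Sections IV–VI, $G=G(N,c/N)$ and $L=\ln q$.

## IV. Stability of the Cycle Entropy

The *defect* of an edge set $F$ is $\sum|d_F(v)-2|$, summed over the nodes with $d_F(v)>0$. Changing one edge changes the defect by at most two. Let $W_\eta(G)$ count the edge sets of defect at most $\eta N$. Clearly $S(G)\le\ln W_\eta(G)$. We need a converse that survives the deletion of some edges.

**Lemma 2.** *For every $\zeta>0$ there are $\eta,\theta>0$ such that whp $\ln W_\eta(G)\le S(G^\theta)+\zeta N$.*

A related continuity property, for the length of the longest cycle, is proved in [12]. The last step below uses the depth-first search argument of [13].

*Proof.* Couple $G_0=G^{2\theta}\subseteq G^\theta\subseteq G$ and put $\eta_1=\eta+4c\theta$. Whp $G_0$ misses at most $2c\theta N$ edges of $G$, so $W_\eta(G)\le2^{2c\theta N}W_{\eta_1}(G_0)$.

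*Passing to the kernel.* Let $J$ be the kernel of $G_0$. It satisfies (P1). It also satisfies (P2). Indeed, a cycle of length at most $r$ in $J$ either has length at most $rs$ in $G$ or uses one of the at most $M/s$ chains longer than $s$, and $s$ is arbitrary.

Fix a representative edge in each chain. For $F\subseteq G_0$, let $F^*$ consist of the kernel edges whose representatives lie in $F$. The other edges of $G_0$ form a forest. Hence $F$ is determined by $F^*$, by its set of nodes of odd degree, and by one bit for each of the $o(N)$ unicyclic components.

If a chain is only partly in $F$, there is an odd node in its interior or in a tree hanging from its interior. A hanging branch whose first edge lies in $F$ also contains an odd node. So the degrees of $F$ and $F^*$ at kernel nodes differ in total by at most twice the number of odd nodes. The defect of $F^*$ is therefore at most three times that of $F$.

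Now let $F$ have defect at most $\eta_1N$. Deleting at most $3\eta_1N$ edges at nodes of degree above two turns $F^*$ into a set of maximum degree two with at most $3\eta_1N$ *ends*, that is, nodes of degree one.

*Removing ends.* Fix any $\eta'>0$. Let $F\subseteq J$ have maximum degree two and $j\ge\eta'N$ ends. Put $t=\lceil A_0(N/j)^{2/3}\rceil$, where $A_0=A_0(\kappa)$ ensures $jt^2\ge4N$ and $j^2t^3>32\kappa N^2$. We claim that changing $O(t)$ edges reduces the number of ends by two while keeping the maximum degree at most two.

If some path component of $F$ has fewer than $3t$ nodes, delete it. Otherwise, call the $t$ nodes nearest to an end along its path the *tail* of that end. Call a node *free* if $F$ does not cover it.

Suppose two different tails are joined by a path of at most $2t$ edges outside $F$ with free interior. Add this path, and delete each tail from its end up to the point of attachment. This proves the claim, so assume that no such path exists.

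Since $t$ is bounded, at least $j/2$ ends have a tree as their ball of radius $4t$. From each node of their tails, start a non-backtracking walk along an edge outside $F$. This is possible because $J$ has minimum degree at least three. Stop the walk at the first covered node, or after $t$ steps.

These at least $jt/2$ walks share no free node, and none stops on a tail. Within one tail this follows from the tree property, and between tails from our assumption. At most $N/t\le jt/4$ of the walks can therefore fail to reach a covered node. The others enter covered nodes along distinct edges. By (P1), they reach at least $(jt/4)^2/(\kappa N)>2N/t$ distinct nodes.

Each node reached has at least $t/2$ nodes within distance $t/2$ along $F$, since it lies on a long path or, by the tree property, on a cycle longer than $t$. Hence two of them, $z\ne z'$, are joined by a segment of $F$ with at most $t$ edges. This segment avoids all tails. The walks to $z$ and $z'$ come from different tails, since otherwise they would close a cycle within a ball that is a tree. Delete the segment, add the two walks, and trim their tails as before. This proves the claim.

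Iterating changes $\sum_{j\le3\eta_1N}O((N/j)^{2/3})=O(\eta_1^{1/3})N$ edges, *independently of $\eta'$*. We now expand kernel edges back into chains. If $\mathcal P$ is the family of edge sets of $G_0$ with maximum degree two and at most $\eta'N$ ends, we obtain

$$W_\eta(G)\le e^{\omega(\eta_1)N}|\mathcal P|.\tag{3}$$

*Closing a single cycle.* Take $\alpha$ small, then an integer $\ell>2/(\theta\alpha^4)$, and set $\eta'=\alpha/\ell$. Deleting $O(\alpha)N$ edges turns a given $F\in\mathcal P$ into $r\le N/\ell$ disjoint paths of $\ell$ nodes each. Orient them. Draw an arc from one path to another if $G^\theta$ has an edge from the last $\lceil\alpha\ell\rceil$ nodes of the former to the first $\lceil\alpha\ell\rceil$ nodes of the latter.

Let $b=\lceil\alpha N/\ell\rceil$. Given $G_0$, the probability that some set of $b$ paths sends no arc to some disjoint set of $b$ paths is at most $4^{N/\ell}e^{-\theta c\alpha^4N}=o(1)$. Assume that this does not happen, and that $r>5b$.

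Run a depth-first search until the finished and unvisited sets have equal size. No arc leads from the former to the latter, so the stack is a directed path through more than $r-2b$ of our paths. An arc from its last $b$ members to its first $b$ members closes it. This gives a cycle of $G^\theta$ that differs from $F$ in $O(\alpha)N$ edges. If $r\le5b$, the empty cycle has this property.

By Markov's inequality, whp at least half of $\mathcal P$ is this close to a cycle. Hence $\ln|\mathcal P|\le S(G^\theta)+\omega(\alpha)N$. With (3), the lemma follows for small $\eta$, $\theta$ and $\alpha$. ∎

## V. A Lower Bound on the Energy

We now show that each independent cycle kept inside a small group costs an entropy of $\ln q$.

**Lemma 3.** *For $\eta,\zeta>0$ and every sufficiently large fixed $q$, whp $B_qL\le\ln W_\eta(G)+\zeta N$.*

*Proof.* Call a graph *fragmented* if its components have at most $N/q$ nodes. Its components can be packed into at most $3q$ classes of at most $N/q$ nodes each.

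Let $H$ be a fixed graph with $t$ components on some of the nodes, and let $R$ be a random graph with edge probability at most $\rho/N$. There are at most $(3q)^t$ ways to assign the components of $H$ to such classes. Each leaves at most $N^2/q$ pairs inside classes. Therefore

$$\Pr[\text{some $r$ edges of $R$ on $V(H)$ extend $H$ to a fragmented graph}]\le3^t\,\frac{(\rho N)^r}{r!}\,q^{-(r-t)}.\tag{4}$$

First take $R=G$, let $H$ consist of $t\le r$ isolated nodes, and sum over the $\binom Nt$ choices. The coefficient of $q^{-(r-t)}$ is at most $e^{(3+c)N}$, and at most $e^{\omega(x)N}$ if $r\le xN$. Apply this to 2-cores, which have $o(N)$ components by (P2). For fixed $x$, whp every fragmented $F\subseteq G$ satisfies

$$\beta(F)\le(4+c)N/L,\qquad\text{and}\quad\beta(F)\le\omega(x)N/L\ \text{ if }|E(F)|\le xN.\tag{5}$$

Now choose, as a function of $G$ alone, a fragmented $F$ with minimum degree at least two and $\beta(F)=B_q$. It has defect at most $2B_q$ and at most $3B_q$ chains. Fix a small $\theta$, depending on $c$, $\eta$ and $\zeta$ only. Let $H$ have the nodes of $F$ and the edges of $F\cap G^\theta$.

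Cycles of $H$ use only chains of $F$ that survive entirely. Since $\ell(1-\theta)^\ell\le1/\theta$, these chains have expected total length at most $3B_q/\theta$. With conditional probability at least $1/2$, their length is thus $O(N/(\theta L))$. For large $q$, (5) then gives $\beta(H)\le\zeta N/(4L)$.

Let $H$ have $t$ components and miss $r$ edges of $F$. Whp $r\le c\theta N$. So $H$ has defect at most $2B_q+2r\le\eta N$, and at most $2c\theta N$ isolated nodes. Since $F$ has $o(N)$ components, $r-t=B_q-\beta(H)-o(N)$. If the inequality of the lemma fails, then

$$(r-t)L\ge\ln W_\eta(G^\theta)+\zeta N/2 .$$

Condition now on $G^\theta$. There are at most $W_\eta(G^\theta)e^{\omega(\theta)N}$ candidates for $(H,r)$. By (4) with $\rho=2c\theta$ and $t\le r\le c\theta N$, the probability that any of them extends in this way is at most $e^{\omega(\theta)N-\zeta N/2}=o(1)$. The lemma fails with at most twice this probability, plus $o(1)$. ∎

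## VI. Minimizing the Hamiltonian

To attain this bound, we cut a random long cycle into segments that each carry information about $\ln q$, as in Tunstall coding [14]. We then find a cycle for which the two ends of each segment attach to a common group. The second moment estimate uses a form of the spread condition of [15]. Combining it with concentration is an idea of Frieze [16].

**Lemma 4.** *For $\theta\in(0,1)$, $\zeta>0$ and every sufficiently large fixed $q$, whp $B_qL\ge S(G^\theta)-\zeta N$.*

*Proof.* Condition on $G^\theta$, satisfying (P1) and (P2). We may assume $S(G^\theta)>\zeta N$. There are at most $e^{\omega(h)N}$ paths and cycles with at most $\lceil hN\rceil$ nodes. For small $h$, some path $P$ of $\lceil hN\rceil$ nodes is therefore shared by a family $\mathcal F$ of cycles with

$$\ln|\mathcal F|\ge S(G^\theta)-\zeta N/4 .$$

*Hubs and ports.* Put $D=\lceil q(1+L^2)\rceil$ and $T=DL^4$, so that $\ln T=L+O(\ln L)$. Choose $D$ disjoint subpaths of $P$ with $\lfloor hN/D\rfloor$ nodes each, and call them *hubs*. A node outside $P$ is a *port* if $R$ joins it to a hub. Its *colour* is the hub containing a uniformly chosen such neighbour.

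Nodes outside $P$ are ports independently, with probability at least $\theta h/2$. Given the set of ports, the colours are independent and uniform on $D$ values.

*Segments.* Choose $F\in\mathcal F$ uniformly. Read it as $v_0,v_1,\dots$, leaving $P$ at a fixed end $v_0$ and stopping at the other end. Step $i$ carries the information

$$I_i=-\ln\Pr(v_i\mid v_0,\dots,v_{i-1}),\qquad\text{so that}\quad\sum_iI_i=\ln|\mathcal F|.$$

A segment opens at the first port $v_a$. Let $a'$ be the first index with $I_{a+1}+\dots+I_{a'}\ge\ln T$. The segment closes at the first port $v_b$ with $b\ge a'$. The next segment opens at the first port after $v_b$, and so on. The number $m_0$ of opened segments is at most $1+\ln|\mathcal F|/\ln T=O(N/L)$.

A closed segment is *valid* if it has at most $L^2$ nodes and the ball of radius $L^2$ around $v_a$ in $G^\theta$ is a tree. A valid segment is determined by its endpoints. Hence, for every node $y$,

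$$\Pr(\text{the segment is valid and closes at }y\mid v_0,\dots,v_a)\le1/T.\tag{6}$$

*Counting valid segments.* The steps with $a<i<a'$ carry less than $\ln T$ per segment. Here $a'=\infty$ if the threshold is never reached. Call all other steps *idle*. An idle step arrives at an opening port, at a closing port, or in one of at most $2m_0+1$ runs without ports.

Let $g=\lceil\sqrt L\rceil$. For a fixed $F$ and large $q$, the bounded differences inequality shows that whp at most $N/\sqrt L$ windows of $g$ consecutive nodes contain no port. By Markov's inequality, whp the ports are such that three quarters of $\mathcal F$ have at most $xN$ idle steps, where $x=O(L^{-1/2})$. Fix such a set of ports.

At step $i$ there are at most $k_{v_{i-1}}$ possible continuations. For every fixed index set $U$, it follows that

$$\mathbb E\exp\sum_{i\in U}(I_i-\ln k_{v_{i-1}})\le1,$$

where terms beyond the end of the cycle are omitted. Take a union bound over all $U$ with $|U|\le xN$, and use $\sum_{i\in U}\ln k_{v_{i-1}}\le\sqrt{\kappa x}\,N$. For all but a fraction $o(1)$ of $\mathcal F$, any $xN$ steps then carry information at most $\omega(x)N$.

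Thus at least half of $\mathcal F$ has $m_0\ln T\ge\ln|\mathcal F|-\omega(x)N$. At most $N/L^2+o(N)$ opened segments fail to be valid. For large $q$, these cycles therefore have at least

$$m=\Big\lfloor\frac{\ln|\mathcal F|-\zeta N/4}{\ln T}\Big\rfloor$$

valid segments. Call them *good*.

*Matching the colours.* For good $F$, let $\pi(F)$ be the matching formed by the endpoint pairs of its first $m$ valid segments. Define

$$Z=D^m\Pr_F[F\text{ is good and every pair of }\pi(F)\text{ has equal colours}].$$

Averaging over the colours gives $\mathbb EZ\ge1/2$. If the multigraph $\pi(F)\cup\pi(F')$ has $r$ cycles, all its $2m$ pairs have equal colours with probability $D^{-(2m-r)}$. Hence $\mathbb EZ^2=\mathbb E[D^r;\,F,F'\text{ good}]$ for independent $F$ and $F'$.

Fix $F'$ and reveal $F$ segment by segment. A new pair closes a cycle only if its closing node is the far end of the alternating path that starts at its opening node. By (6), this has conditional probability at most $1/T$. At most $N$ segments are opened, so

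$$\mathbb EZ^2\le(1+D/T)^N\le e^{N/L^4},\qquad\Pr(Z>0)\ge\tfrac14e^{-N/L^4}.$$

Let $Y$ be the largest number of disjoint paths in $G^\theta-V(P)$, each having at most $L^2$ nodes and joining two distinct ports of equal colour. Then $Z>0$ implies $Y\ge m$. Changing one colour changes $Y$ by at most one. So $Y$ deviates from its mean by $N/L^2$ or more with probability at most $2e^{-2N/L^4}$. Comparing the two probabilities gives $\mathbb EY\ge m-N/L^2$, and hence $Y\ge m-2N/L^2$ whp.

Attach both ends of each of these paths to the hub of their colour. Each path adds one to the cycle rank. Whp each colour occurs at most $2N/D$ times, so each component has at most $(1+L^2)N/D\le N/q$ nodes. Therefore $B_q\ge m-2N/L^2$, which proves the lemma. ∎

*Proof of Theorem 1.* Lemma 2 gives $\eta$ and $\theta$ such that whp

$$S(G)\le\ln W_\eta(G)\le S(G^\theta)+\zeta N\le S(G)+\zeta N .$$

Lemmas 3 and 4 now yield $|B_qL-S|\le2\zeta N$. Since $S=O(N)$, multiplying $q$ by a fixed power of $L$ changes $S/\ln q$ by only $O(N\ln L/L^2)$. As $\zeta$ is arbitrary, (2) and part 3 of Lemma 1 give the asserted estimate for $Q_\gamma$, and for $X_q$ in place of $C_q$.

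For large $q$, whp $X_{q/2}\le C_q\le X_{qL}$. The first inequality is immediate. For the second, set aside the $(e^{-c}+o(1))N$ isolated nodes of $G$. Place the other components, of size at most $N/(qL)$, one by one into the currently smallest part. No part reaches size $\lfloor N/q\rfloor$, and the isolated nodes fill the gaps.

Finally, choose $\alpha>0$ with $(1-\alpha)c>1$. After deleting a fixed set of $\lceil\alpha N\rceil$ nodes, whp a cycle of length at least $a'N$ remains, for some $a'(c)>0$ [17]. Whp this holds for at least half of all such sets. A single cycle of that length avoids at most a fraction $(1-a')^{\alpha N}$ of the sets. Thus there are at least $\frac12(1-a')^{-\alpha N}$ cycles. ∎

## VII. Networks of Degree Three

In a graph of degree three, every step of a path offers a binary choice. This makes the constant explicit and allows a construction that needs no randomness in the graph. Like that of [9], it builds small dense sets from short paths.

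**Lemma 5.** *Let $\ell$ be a large odd integer. Every cubic multigraph $J$ on $n\ge n_0(\ell)$ nodes has a nonempty node set $U$ with*

$$|U|\le2\ell^32^{-\ell}n,\qquad\beta(J[U])\ge\frac{|U|}{\ell+4},\qquad\beta(J-U)\ge\beta(J)-|U|.$$

*Proof.* We first obtain the first two properties. A cycle of length at most $\ell$ has them, so assume that the girth exceeds $\ell=2r+1$. There are then $3\cdot2^{\ell-2}n$ paths with $\ell$ edges. Mark nodes independently with probability $p=\ell2^{-\ell}$, and call such a path marked if both its ends are. The expected number of marked paths is $\frac34\ell pn$. Keep a marked path if its middle edge lies on no other marked path.

Consider a marked path with ends $u,v$ and middle edge $e$. At most $\ell2^\ell$ paths of length $\ell$ contain $e$. By the girth condition, one that starts at $u$ has $i\ge r$ edges before $e$, and if $i=r$ it follows the given path up to $e$. In particular, no other such path has both $u$ and $v$ as its ends. For given $i$ there are at most $2\cdot2^{\ell-1-i}\,2^{i-r}=2^{r+1}$ of them, because the first $r$ edges are determined by the node they reach.

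The given path is therefore discarded with probability at most $\ell2^\ell p^2+\ell2^{r+2}p=O(\ell^32^{-\ell/2})$. By bounded differences, for large $n$ some outcome has at most $1.1pn$ marked nodes and $Y$ kept paths, where $0.55\,\ell pn\le Y\le\ell pn$.

The kept paths are linearly independent over $\mathbb F_2$, because of their middle edges. Their boundaries are supported on at most $2Y/\ell$ nodes. Their union thus has cycle rank at least $(1-2/\ell)Y$ and at most $(\ell+1)Y$ nodes. This gives the first two properties.

Now replace $U$ by the node set of the 2-core of $J[U]$, which preserves both. Let $e(U)$ be the number of edges inside $U$, and $f$ the number of components of $J$ contained in $U$. These components are cubic, so $e(U)\ge|U|+f$. Hence $\beta(J)-\beta(J-U)\le2|U|-e(U)+f\le|U|$. ∎

**Lemma 6.** *Pair the $D=O(n)$ half-edges of $n$ nodes uniformly at random. Let $q$ be large and fixed, and $L=\ln q$. Whp the following holds. If a subgraph uses only nodes of degree three, has minimum degree at least two, and has components of at most $n/q$ nodes, then its number of edges exceeds its number of nodes by at most $n\ln2/(2L-14\ln L)$.*

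*Proof.* Let the excess be $m\ge n/L^2$. The subgraph has $2m$ nodes of degree three, some number $u$ of nodes of degree two, and $f=u+3m$ edges. A given set of $2f$ half-edges is paired within itself with probability

$$\binom{D/2}{f}\Big/\binom D{2f}\le\binom D{2f}^{-1/2}\le\sqrt{D+1}\;b^{2f}a^{D-2f},$$

where $b^2=2f/D$ and $a^2=1-b^2$. Let $n_3$ nodes have degree three in the whole graph. Then $D-2f\ge u+3(n_3-2m-u)$. Ignoring component sizes, the expected number of subgraphs is at most

$$\sqrt{D+1}\binom n{2m}\binom{n_3-2m}{u}(3ab^2)^u(a^3)^{n_3-2m-u}\le\sqrt{D+1}\binom n{2m}2^{n/2},$$

since $a^3+3ab^2=3a-2a^3\le\sqrt2$.

Suppressing the nodes of degree two gives a uniform pairing of $6m$ half-edges, one of $(6m-1)!!\ge m^{3m}$. Components of at most $n/q$ nodes can be packed into at most $5mq/n$ classes of at most that size. The fraction of pairings with such components is therefore at most

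$$\Big(\frac{5mq}n\Big)^{2m}\Big(\frac{3n}{qm}\Big)^{3m}=\Big(\frac{675\,n}{qm}\Big)^m .$$

Altogether the expectation is at most $\sqrt{D+1}\,2^{n/2}(1350L^6/q)^m$. This is exponentially small when $m$ exceeds the stated bound, and we may sum over $u$ and $m$. ∎

*Proof of Theorem 2.* Put $L=\ln q$, and let $\ell$ be the least odd integer above $\log_2(qL^8)$. Components of at most $N/q$ nodes need no cuts. The others have total cycle rank $\beta_0\le N/2+q$. On these we repeatedly perform the first applicable operation from the following list.

1. Delete a node of degree at most one.
2. Delete the edges of a chain longer than $L^2$.
3. Collect and delete a component that is a cycle.
4. If the kernel $J$ has more than $N/L^2$ nodes, take $U$ from Lemma 5. Collect and delete the subdivision of $J[U]$.

Operation 1 preserves the cycle rank. Operation 2 lowers it by at most one and occurs $O(N/L^2)$ times. Operations 3 and 4 lower it by at most $\ell+4$ times the rank collected. At the end it is $O(N/L^2)$.

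The collected pieces are disjoint, have $O(N/(qL^3))$ nodes each, and have total rank at least $\beta_0/(\ell+4)-O(N/L^2)$. Part 2 of Lemma 1 with $t=L^2$ gives

$$X_q\le\beta_0\Big(1-\frac1{\ell+4}\Big)+O(N/L^2),$$

which is the asserted bound.

A random cubic graph is a random pairing conditioned on an event of probability bounded away from zero [11]. Lemma 6 and (P2) therefore bound its $B_q$, and $X_q\ge N/2-B_q$ gives the matching inequality. The statements about $Q_\gamma$ follow from part 3 of Lemma 1 with $M=3N/2$. ∎

## VIII. Modularity near the Percolation Threshold

We now take $\gamma=1$, $c=1+\varepsilon$ and $L=\ln(1/\varepsilon)$, and prove Theorem 3. Let $\mu<1$ solve $\mu e^{-\mu}=ce^{-c}$, so that $1-\mu=\varepsilon+O(\varepsilon^2)$. Ding, Lubetzky and Peres [18, Theorem 1] proved that a property holds whp for the giant component if it holds whp in the following model.

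1. Draw a normal variable $\Lambda$ with mean $c-\mu$ and variance $1/N$. Draw $N$ independent Poisson($\Lambda$) degrees and retain those that are at least three, conditioned on their sum being even. Pair the half-edges at random to form the kernel.
2. Replace the edges by paths of independent geometric lengths with mean $1/(1-\mu)$.
3. Attach an independent Poisson($\mu$) Galton–Watson tree to every node.

Whp the kernel has $n=\frac43\varepsilon^3(1+O(\varepsilon))N$ nodes, and only $O(\varepsilon n)$ of its edges meet nodes of degree above three. The giant component has degree sum $V=(4+O(\varepsilon))\varepsilon N$. All other components have $O(\ln N)$ edges, and $2M=(1+O(\varepsilon))N$.

The *bundle* of a kernel edge $e$ consists of its path and the trees at the interior nodes of that path. Let $w_e$ be its number of edges. Then

$$\Pr(w_e>L^2\varepsilon^{-2})=O(L^{-2}),\qquad\Pr(w_e<L^{-6}\varepsilon^{-2})=O(L^{-2}).\tag{7}$$

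The first bound is Markov's inequality. For the second, the path has at least $1/(\varepsilon L^2)$ interior nodes except with probability $O(L^{-2})$. A tree has exactly $t$ nodes with probability $e^{-\mu t}(\mu t)^{t-1}/t!$, which is $\Theta(t^{-3/2})$ for $t\le\varepsilon^{-2}$. Each tree thus has at least $L^{-6}\varepsilon^{-2}$ edges with probability $\Omega(\varepsilon L^3)$. All of them fail to do so with probability $e^{-\Omega(L)}$.

Call the two kinds of edges in (7) *heavy* and *light*. By independence, whp there are $O(n/L^2)$ of each.

*Construction of a partition.* Call a kernel node bad if its degree exceeds three or its own tree has more than $L^2\varepsilon^{-2}$ edges. Whp $O(n/L^2)$ kernel edges are heavy or meet a bad node. Cut their paths at both ends. Apply Theorem 2 with $q=L^4/\varepsilon$ to the remaining kernel, and cut one edge in the path of each kernel edge that it removes.

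Take the resulting components of $G$ as communities. Those containing a kernel node that is not bad have $K_s=O(nL^2/(q\varepsilon^2))=O(\varepsilon^2N/L^2)$. All others have $K_s=o(N)$ uniformly, because the largest of $O(N)$ independent copies of a variable with finite mean is $o(N)$ whp. The penalty is therefore $O(\varepsilon^2V/L^2)=O(n/L^2)$, and

$$M(1-Q_1)\le\frac n2\Big[1-\frac{\ln2}L+O\Big(\frac{\ln L}{L^2}\Big)\Big].\tag{8}$$

*A bound on every ground state.* In a ground state, a community that meets the giant component contains no other nodes of positive degree, since splitting them off would lower the penalty. The penalty is at least $V^2/(4Mq_{\rm eff})$. By (8), it follows that $q_{\rm eff}\ge1/\varepsilon$.

Fix $y\in[1/\varepsilon,1/\varepsilon^2]$ and suppose that $q_{\rm eff}\ge y$. Call a community *large* if $K_s>L^8V/y$. Large communities have total degree sum at most $V/L^8$. Remove from the kernel:

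- the edges whose bundle contains a cut edge;
- the light edges, and the edges at nodes of degree above three;
- the remaining edges whose bundle lies in a large community.

The first group is no larger than the cut. The second has $O(n/L^2)$ members. So does the third, whose size is at most $\varepsilon^2L^6\cdot V/L^8$.

Every remaining component with an edge lies in one community that is not large. It therefore has $O(nL^{14}/y)$ kernel nodes. By Lemma 6 and (P2), the remaining cycle rank is at most $\frac n2[\ln2/\ln y+O(\ln L/L^2)]$. The whole kernel has cycle rank at least $n/2$. Hence whp

$$\text{number of cut edges}\ge\frac n2\Big[1-\frac{\ln2}{\ln y}-O\Big(\frac{\ln L}{L^2}\Big)\Big],\tag{9}$$

with a constant that does not depend on $y$.

For $y=1/\varepsilon$, (8) and (9) give the formula for $1-Q_1$. They also show that the penalty is $O(n\ln L/L^2)$, which gives the lower bound on $q_{\rm eff}$. For $y=L^A/\varepsilon$ we have

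$$\frac{\ln2}{\ln y}=\frac{\ln2}L-(A\ln2+o(1))\frac{\ln L}{L^2}\qquad(\varepsilon\to0).$$

If $A$ is a sufficiently large absolute constant, (9) then contradicts (8). Thus $q_{\rm eff}<L^A/\varepsilon$, and Theorem 3 is proved. ∎

## IX. Comparison with Recursive Bipartitioning

In the estimate of [3], each bisection replaces the mean internal degree $k$ by $(k+c_0\sqrt k)/2$, where $c_0\approx1.527$. For $c>c_0^2\approx2.33$, the internal degree then approaches $c_0^2$, with a correction that decays as a power of the number $q$ of parts. For $c<c_0^2$ the recursion gives a negative cut. Reichardt and Bornholdt themselves point out that the underlying Gaussian approximation is poor for sparse graphs.

By Theorem 1, the optimal mean internal degree for large $q$ is

$$\frac{2(M-\beta)}N+(2+o(1))\frac{S}{N\ln q}.$$

Its limit is below two, and it is approached only logarithmically. A different value of $c_0$ could move the limit of the recursion. It could not produce the correct rate, because the map has derivative $3/4$ at its positive fixed point for every $c_0>0$.

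## X. Conclusion

We have determined to leading order how much the ground state of a sparse random graph gains over a spanning forest when the communities are numerous. At fixed mean degree $c>1$ and large resolution, it keeps one additional edge for every $\ln\gamma$ of cycle entropy. Random cubic graphs are the least modular cubic graphs to this order. The corresponding question at $\gamma=1$ is not settled here. Near the percolation threshold, the same mechanism gives the logarithmic correction to the ordinary modularity.

Theorem 1 relates two quantities of the same graph. It does not evaluate $S$, for which [10] gives a cavity prediction, and its proof provides no efficient algorithm. Theorem 3 determines $q_{\rm eff}$ only up to a polylogarithmic factor. Balancing the two terms of (1) suggests the order $\varepsilon^{-1}\ln^2(1/\varepsilon)$, but we have not proved this.

## References

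[1] M. E. J. Newman and M. Girvan, Phys. Rev. E **69**, 026113 (2004).

[2] R. Guimerà, M. Sales-Pardo and L. A. N. Amaral, Phys. Rev. E **70**, 025101 (2004).

[3] J. Reichardt and S. Bornholdt, Phys. Rev. E **74**, 016110 (2006), arXiv:cond-mat/0603718.

[4] C. McDiarmid and F. Skerman, Random Struct. Algorithms **57**, 211 (2020), arXiv:1808.02243.

[5] K. Rybarczyk and M. Sulkowska, *New bounds on the modularity of G(n,p)*, arXiv:2504.16254.

[6] Y. Fu and P. W. Anderson, J. Phys. A **19**, 1605 (1986).

[7] C. McDiarmid and F. Skerman, J. Complex Netw. **6**, 596 (2018).

[8] S. Janson and A. Thomason, Combin. Probab. Comput. **17**, 259 (2008).

[9] L. Lichev and D. Mitsche, *On the modularity of 3-regular random graphs and random graphs with given degree sequences*, arXiv:2007.15574.

[10] E. Marinari and G. Semerjian, *On the number of circuits in random graphs*, arXiv:cond-mat/0603657.

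[11] S. Janson, T. Łuczak and A. Ruciński, *Random Graphs* (Wiley, 2000).

[12] *On Erdős's conjecture on longest cycles in random graphs*, arXiv:2612.40658.

[13] I. Ben-Eliezer, M. Krivelevich and B. Sudakov, J. Combin. Theory Ser. B **102**, 743 (2012).

[14] B. P. Tunstall, Ph.D. thesis, Georgia Institute of Technology (1967).

[15] K. Frankston, J. Kahn, B. Narayanan and J. Park, Ann. of Math. **194**, 475 (2021).

[16] A. M. Frieze, Discrete Math. **81**, 171 (1990).

[17] M. Ajtai, J. Komlós and E. Szemerédi, Combinatorica **1**, 1 (1981).

[18] J. Ding, E. Lubetzky and Y. Peres, *Anatomy of the giant component: the strictly supercritical regime*, arXiv:1202.6112.
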